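# THE COST OF LEARNING A MISSING LABEL VOCABULARY FROM A BLACK-BOX LANGUAGE MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box prompt learning adapts a large language model (LLM) through its API alone. For tasks without label words, the recent method LEAP learns a matrix that maps the model's $D$ tokens to $C$ classes, assuming that every call returns all $D$ token probabilities. We determine what it costs to relax this assumption. Fix the prompt distribution, and ask for a nonnegative matrix whose expected excess in LEAP's objective is at most $\epsilon$. For small $\epsilon$, worst-case model outputs and unrestricted computation, we find the optimal number of calls under five interfaces, up to logarithmic factors. Full probability vectors give the classical rate $D/\epsilon$ per class. Sampled tokens alone give $D^2/\epsilon+D/\epsilon^2$. Adding the probability of the sampled token gives $D^2/\epsilon+(D/\epsilon)^{3/2}$, and also listing the $D/4$ most likely tokens does not improve this. Logit bias removes the quadratic dependence on the vocabulary: it gives $D/\epsilon^2$ by itself, and $\min\{D^2/\epsilon,D/\epsilon^2\}$ together with the sampled token's probability.

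## 1 INTRODUCTION

Many LLMs are available only as services. A user who wants a classifier cannot change the weights, but can choose a prompt and a rule for turning the output into a class. Black-box prompt learning methods such as BBT (Sun et al., 2022) and BDPL (Diao et al., 2023) optimize the prompt and keep the rule fixed. They read the probabilities of a few given label words.

LEAP (Anonymous, n.d.) treats tasks that have no such words. It alternates policy gradient steps on the prompt with proximal steps on a $D\times C$ mapping matrix, and states an $\mathcal O(\epsilon^{-4})$ bound for reaching a stationary point. The matrix is its new ingredient, and it acts on the entire output distribution. LEAP therefore asks much more of the API than its predecessors do. A service may return only a sampled token, perhaps with a few probabilities or with the option of biasing the logits. This raises the question we study: **how many calls does it take to learn the mapping matrix when the output distribution is not returned in full?**

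We answer it for LEAP's objective over nonnegative matrices, at a fixed prompt distribution and in the worst case over model outputs. This problem is convex, so we measure error by the excess objective value. Our $\epsilon$ is thus not LEAP's stationarity tolerance. Table 1 gives the answer.

**Table 1:** Optimal number of calls per class, up to logarithmic factors, for $D\ge4$ and $\epsilon\le10^{-4}$.

| Interface $\mathsf I$ | One call returns | Rate $\mathsf R_{\mathsf I}$ |
|---|---|---|
| Full | all $D$ probabilities | $D/\epsilon$ |
| Bias+Prob | a token sampled under logit bias, and its original probability | $\min\{D^2/\epsilon,\ D/\epsilon^2\}$ |
| Bias | a token sampled under logit bias | $D/\epsilon^2$ |
| Prob | a sampled token, its probability, and the top $k\le D/4$ probabilities | $D^2/\epsilon+(D/\epsilon)^{3/2}$ |
| Text | a sampled token | $D^2/\epsilon+D/\epsilon^2$ |

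The first row is classical. To our knowledge the other four are new. Our contributions are the following.

- We prove that under Text and Prob every adaptive learner needs $\Omega(CD^2/\epsilon)$ calls. Even an API that lists a quarter of its vocabulary in each reply costs a factor $D$ more, up to logarithms, than the one LEAP assumes.
- We give an algorithm that attains the Text and Prob rates, and lower bounds that match both of their terms. The algorithm needs no assumed bound on the loss, its smoothness or the gradient variance.
- We determine both rates with logit bias. At fixed accuracy they are nearly linear in $D$, so control over sampling is worth more than a long list of probabilities.

## 2 RELATED WORK

### 2.1 Label Mappings and Black-Box Access

PromptBoosting (Hou et al., 2023), like LEAP, learns a token-to-class map from output probabilities. Restricted interfaces have been studied for other goals. Carlini et al. (2024) bound the cost of recovering logits through logit bias, Plaud et al. (2026) use logit bias to evaluate and recalibrate classifiers, and Rege (2026) separates interfaces for post-training. In distribution testing, the counterparts of Bias and Prob are conditional samples (Canonne et al., 2015) and probability-revealing samples (Onak & Sun, 2018). Our problem concerns a population of distributions, none of which has to be recovered.

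### 2.2 Logarithmic Loss and Nested Sampling

Each column of LEAP's matrix solves a log-optimal portfolio problem (Kelly, 1956). With fully observed vectors, universal portfolios (Cover & Ordentlich, 1996) need $\tilde{\mathcal O}(D/\epsilon)$ samples. The first-order method of Tsai et al. (2024) uses $\tilde{\mathcal O}(D/\epsilon^2)$ samples and little computation.

With sampled tokens the problem is a conditional stochastic optimization problem. The closest general result we know is due to Hu et al. (2020). They obtain $\mathcal O(D/\epsilon^3)$ samples for a smooth Lipschitz outer function, and $\mathcal O(\epsilon^{-2})$ if quadratic growth also holds, with the regularity constants treated as fixed. The logarithm has no such uniform constants, and our lower bound shows that the true dependence on $D$ is quadratic.

We borrow several tools. The Gamma stopping time in Section 3.2 is Huber's (2017) form of inverse sampling. The Prob estimator is that of Horvitz & Thompson (1952). Removing bias by multiplying two independent estimates is the double-sampling device of Baird (1995). The Bias algorithm is Exp3 (Auer et al., 2002) with a different feedback signal. The lower bounds combine the hypercube method of Assouad (1983) with an inequality of Barron & Cover (1988).

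## 3 METHODOLOGY

We first state the problem and reduce it to one column. We then describe the estimator, the two updates, and the resulting algorithm for Text and Prob.

### 3.1 Overall Framework

**Notations.** $\Delta_D$ is the probability simplex, and $\lesssim$ hides an absolute constant. A *context* is a prompt together with an input. The LLM assigns it an output distribution $G\in\Delta_D$. Class $c$ has probability $\pi_c>0$. A random prompt and a random input of class $c$ induce a law $P_c$ of $G$.

**Mapping Matrix Problem.** At a fixed prompt distribution, LEAP's objective (its equations (1) and (30)) is

$$F(\boldsymbol M)=\sum_{c=1}^C\pi_c\,\mathbb E_{G\sim P_c}\big[-\log\langle G,\boldsymbol M_c\rangle\big]+\lambda\|\boldsymbol M\|_1,\tag{1}$$

where $\boldsymbol M_c$ is column $c$ and $\lambda>0$. We minimize over $\boldsymbol M\ge0$, so that the argument of the logarithm is never negative.

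**Reduction to One Column.** For a law $P$ and a vector $m\ge0$, define

$$f(m)=-\mathbb E\log\langle G,m\rangle+\|m\|_1,\qquad s_d(m)=\mathbb E\frac{G_d}{\langle G,m\rangle}.\tag{2}$$

We call $s_d(m)$ the *score* of token $d$, and $f(m)-\min f$ the *excess* of $m$. Substituting $\boldsymbol M_c=\pi_cm_c/\lambda$ shows that the excess of $\boldsymbol M$ is the $\pi$-average of the excesses of the $m_c$.

Normalizing $m$ never increases $f$, because $a-1-\log a\ge0$. Hence $f$ has a minimizer $m^*\in\Delta_D$, and $\min f\ge1$. The uniform vector has excess at most $\log D$.

**Interfaces.** A call names a context.

- Full returns $G$.
- Text returns a fresh token $d\sim G$.
- Prob also returns $G_d$ and the $k$ largest entries of $G$ with their indices. Here $0\le k\le D/4$ is fixed, and ties follow a fixed order.
- Bias takes weights $w\ge0$, that is, the logit bias $\log w$. It returns $d$ with probability $w_dG_d/\langle w,G\rangle$, or a failure symbol if $\langle w,G\rangle=0$.
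- Bias+Prob is Bias with $G_d$ also returned.

### 3.2 Unbiased Estimation from Sampled Tokens

For $m\in(0,1]^D$ and an integer $r\ge1$, the routine $\mathrm{Probe}(m,r)$ estimates $g=G/\langle G,m\rangle$ on a fresh context.

1. Sample tokens, accepting token $d$ with probability $m_d$, until $r$ are accepted. Let $\tau$ be a sum of independent $\mathrm{Exp}(1)$ variables, one for each call made.
2. Make $\mathrm{Poisson}(\tau)$ further calls, and let $U_d$ count token $d$. With $\mu_d=\tau G_d$, set $Z_d=0$ if $U_d=0$, and otherwise
$$Z_d=\frac{U_d}{r}\quad\text{(Text)},\qquad Z_d=\frac{\mu_d}{r(1-e^{-\mu_d})}\quad\text{(Prob)}.\tag{3}$$
3. Repeat step 2 independently, with the same context and $\tau$, to obtain $Z'$.

By Poisson thinning, $W=\tau\langle G,m\rangle/r$ has the Gamma law with shape and rate $r$, independently of $G$. In particular, $\mathbb EW=1$ and $\mathbb EW^2=1+1/r$. Given $(G,\tau)$, the count $U_d$ is $\mathrm{Poisson}(\mu_d)$, and $Z,Z'$ are independent with mean $Wg$. The expected number of calls is

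$$3r\,\mathbb E\big[1/\langle G,m\rangle\big]=3r\|s(m)\|_1.\tag{4}$$

### 3.3 Two Updates for the Mapping Matrix

**Second-Order Step.** Let $[y]$ denote $y$ clipped to $[-\frac12,\frac12]$. From $K$ probes at $m\in\Delta_D$, we maximize

$$\hat\Psi(v)=\frac1K\sum_{i=1}^K\big[\langle Z^{(i)},v\rangle\big]\Big(1-\big[\langle Z'^{(i)},v\rangle\big]\Big)\quad\text{over}\quad V=\big\{a(u-m):u\in\Delta_D,\ 0\le a\le\tfrac14\big\}.\tag{5}$$

This is a clipped quadratic model of $f(m)-f(m+v)$. Two independent copies are used because the square of one copy would mistake sampling noise for curvature.

**Repair.** Both the cost and the noise of a probe grow with the scores. Before each step we therefore double the weights of tokens with large scores. When the score estimates are correct, this does not increase $f$.

### 3.4 Algorithmic Pipeline

Let $c_0$ be a sufficiently large absolute constant, and set

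$$\Lambda=c_0\log\frac D\epsilon,\quad\rho=\frac\epsilon{\Lambda^2},\quad B=\frac{\Lambda D}\rho,\quad K=\lceil\Lambda B\rceil,\quad\nu=\frac{\min\{1,\sqrt{D\epsilon}\}}{\Lambda^3}.\tag{6}$$

Take $r=\lceil\nu^{-2}\rceil$ for Text and $r=\lceil\nu^{-1}\rceil$ for Prob.

> **Algorithm 1: Learning one column from sampled tokens**
>
> Start with $m$ uniform. Repeat the following for $\lceil\Lambda^2\rceil$ epochs, then output $m$.
>
> 1. *Repair.*
>    - Set $m_d\leftarrow\max\{m_d,\rho/D\}$ for all $d$.
>    - Do $\lceil\log_2(D/\rho)\rceil$ rounds. In each, form $2\lceil4\Lambda\rceil+1$ independent averages of the count vector $U$, each over $\lceil48D/\rho\rceil$ runs of $\mathrm{Probe}(m,1)$. Then set $m_d\leftarrow\min\{2m_d,1\}$ for every $d$ whose median average is at least $3$.
>    - Normalize $m$.
> 2. *Step.* Run $\mathrm{Probe}(m,r)$ $K$ times and set $m\leftarrow m+\hat v$, where $\hat v$ maximizes (5).

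## 4 COMPLEXITY ANALYSIS

### 4.1 Assumption

**Assumption 1** (Black-box access). *The learner knows $\pi$ and $\lambda$. The laws $P_c$ are arbitrary and unknown. The learner may draw fresh contexts of any class for free, and may call any drawn context repeatedly and adaptively. It learns about $G$ only through calls. Computation is free.*

Let $Q_{\mathsf I}(C,D,\epsilon)$ be the least worst-case expected number of calls among learners that use interface $\mathsf I$ and satisfy $\mathbb EF(\hat{\boldsymbol M})-\min F\le\epsilon$ on every instance.

### 4.2 Matching Lower and Upper Bounds

**Theorem 1** (Lower bounds). *Under Assumption 1, for $D\ge4$, $0<\epsilon\le10^{-4}$ and every interface in Table 1,*
$$Q_{\mathsf I}(C,D,\epsilon)\gtrsim C\,\mathsf R_{\mathsf I}.$$

**Theorem 2** (Upper bounds). *Under the same conditions,*
$$Q_{\mathsf I}(C,D,\epsilon)\lesssim C\,\mathsf R_{\mathsf I}\log^{13}(D/\epsilon).$$
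*For Text and Prob this is attained by running Algorithm 1 on each class. It does not use the top-$k$ list.*

**Remark 1.** LEAP keeps the entries of $\boldsymbol M$ away from zero. Adding at most $\epsilon/(\lambda CD)$ to every entry raises $F$ by at most $\epsilon$, so a floor of this size only changes the accuracy by a constant factor. We have not optimized the constants or the power of the logarithm.

The lower bounds also apply to a finite training objective.

**Corollary 1** (Finite sets of contexts). *Let $D\ge4$ and $4\epsilon\le10^{-4}$. Suppose that each class has a known list of $S$ contexts, that $P_c$ is uniform over their outputs, and that the learner may call any of them. For all $S\ge S_0(C,D,\epsilon)$, the bounds of Theorem 1 still hold.*

One example is LEAP with a single training input per class and uniformly sampled, sufficiently long prompts. Another is a large training set and a model that ignores the prompt. The second shows that the lower bounds also hold for global minimization over the prompt and the matrix together.

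**Proof skeleton:** We simulate the API with slightly biased coins and show that an accurate learner must learn many of the biases (**Lemmas 1** and **2**). Applying this to the instances of Section 5 gives **Theorem 1**. For Algorithm 1, the repair bounds the scores (**Lemma 3**), which bounds the noise of a probe (**Lemma 4**). The model (5) is then uniformly accurate (**Lemma 5**), so each step contracts the excess (**Lemma 6**). Lemma 5 is the main point: it charges the dimension $D$ only to the signal, and only logarithmic factors to the token noise. The lower bounds are proved in Appendices A.2–A.3 and the upper bounds in A.4–A.5.

## 5 HARD INSTANCES

Each instance has hidden signs $\omega\in\{\pm1\}^J$. *Coin $j$* shows $\pm1$ with mean $\eta\omega_j$, independently on each flip.

### 5.1 A Rare Token with a Large Weight

Let $J=\lfloor D/4\rfloor$, $\delta=1/(8J)$ and $\eta^2=3136\epsilon$. There are $J$ ordinary tokens, $J$ fillers, and two tokens $o_+,o_-$.

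- With probability $\frac12$, $G$ is the point mass at $o_+$.
- Otherwise, choose $j$ uniformly and flip coin $j$ to get $b$. Then $G$ gives $\frac34-\delta$ to ordinary token $j$, $2\delta$ to each filler, and $\delta$ to $o_b$.

Contexts of the first type force a large weight on $o_+$. In a context of the second type, $o_+$ then matters about as much as token $j$, despite its small probability. The best weight for token $j$ thus depends on $\omega_j$. Learning $\omega_j$ takes about $1/\epsilon$ flips, and seeing one flip takes about $D$ calls.

### 5.2 Many Nearly Equivalent Tokens

Let $J=\min\{\lfloor D/4\rfloor,\lfloor1/(512\epsilon)\rfloor\}$, $\eta^2=32\epsilon/J$ and $\theta=J\eta=\sqrt{32J\epsilon}\le\frac14$. There are $2J$ paired tokens $(j,\pm)$ and $2J$ fillers.

- With probability $\frac12$, $G$ is uniform on the paired tokens.
- Otherwise, flip every coin to get $b_1,\dots,b_J$. Then $G$ gives $(1-\theta)/(2J)$ to each filler and $\theta(1\pm b_j/2)/(2J)$ to token $(j,\pm)$.

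Without logit bias, at most a fraction $\theta$ of the calls touch a coin on average. This is the source of the exponent $3/2$.

### 5.3 Two Nearly Equal Tokens

Let $J=1$ and $\eta=4\epsilon$. There are two tokens $\pm$, and every context has $G_\pm=(1\pm\eta\omega)/2$. This instance is hard only when no probabilities are returned.

## 6 CONCLUSION

We have determined, up to logarithms, how many calls are needed to learn LEAP's nonnegative mapping matrix at a fixed prompt distribution under five interfaces. A cost nearly linear in the vocabulary is possible with full probabilities or logit bias, and impossible with samples and top-$k$ lists for $k\le D/4$. The bounds are worst-case and concern the objective (1), not classification accuracy. The step (5) is a nonconcave maximization, and we leave open whether the Text and Prob rates can be attained in polynomial time.

## REFERENCES

Anonymous. Overcoming missing label vocabulary in black-box discrete prompt learning. Manuscript under double-blind review, n.d.

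P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

A. Barron and T. Cover. A bound on the financial value of information. *IEEE Trans. Inf. Theory*, 1988.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

C. Canonne, D. Ron, and R. Servedio. Testing probability distributions using conditional samples. *SIAM J. Comput.*, 2015.

N. Carlini et al. Stealing part of a production language model. arXiv:2403.06634, 2024.

T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.

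S. Diao et al. Black-box prompt learning for pre-trained language models. *TMLR*, 2023.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

B. Hou et al. PromptBoosting: Black-box text classification with ten forward passes. *ICML*, 2023.

Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*, 2020.

M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.

J. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.*, 1956.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

K. Onak and X. Sun. Probability-revealing samples. *AISTATS*, 2018.

R. Plaud, A. Saillenfest, M. Labeau, T. Bonald, and W. Waegeman. Evaluating and recalibrating probabilistic classifiers from one-bit threshold queries. arXiv:2609.05125, 2026.

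A. K. Rege. The role of generator access in autoregressive post-training. arXiv:2604.04855, 2026.

T. Sun et al. Black-box tuning for language-model-as-a-service. *ICML*, 2022.

C.-E. Tsai, H.-C. Cheng, and Y.-H. Li. Fast minimization of expected logarithmic loss via stochastic dual averaging. *AISTATS*, 2024.

## A APPENDIX

### A.1 Notations and Standard Inequalities

Hidden constants in A.4 do not depend on $c_0$. A quantity is *negligible* if it is at most $e^{-\Lambda/2}$ times a fixed polynomial in $\Lambda$ and $D/\epsilon$. For large $c_0$, it lies below any prescribed inverse polynomial in these variables. We also take $c_0$ large enough that $\log(3BK)\le\Lambda/6$.

For a function class $\mathcal H$, i.i.d. observations $X_i$ and independent uniform signs $\sigma_i$, let
$$\mathfrak R(\mathcal H)=\mathbb E\sup_{\phi\in\mathcal H}\Big|\frac1K\sum_{i\le K}\sigma_i\phi(X_i)\Big|.$$
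We use three standard facts.

- **(F1)** If $\chi$ is $L$-Lipschitz and $\chi(0)=0$, then $\mathfrak R(\chi\circ\mathcal H)\le2L\,\mathfrak R(\mathcal H)$ (Ledoux & Talagrand, 1991, Theorem 4.12).
- **(F2)** If $\mathcal H$ has $n$ members, each with $|\phi|\le b$ and $\mathbb E\phi^2\le\Sigma$, then $\mathfrak R(\mathcal H)\lesssim\sqrt{\Sigma\log(2n)/K}+b\log(2n)/K$. This is Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2).
- **(F3)** If all members satisfy $|\phi|\le1$ and $\mathbb E\phi^2\le\Sigma$, then with probability at least $1-2e^{-\Lambda}$, every empirical mean differs from its expectation by $\lesssim\mathfrak R(\mathcal H)+\sqrt{\Sigma\Lambda/K}+\Lambda/K$ (Bartlett et al., 2005, Theorem 2.1).

For a finitely supported law, $\partial_df=1-s_d$ wherever $f$ is finite. So $m$ is a minimizer exactly when

$$s_d(m)\le1\ \text{ for all }d,\text{ with equality whenever }m_d>0.\tag{7}$$

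### A.2 Lemmas for the Lower Bounds

Consider finitely supported laws $(P_\omega)_{\omega\in\{\pm1\}^J}$ on $\Delta_{D'}$, with $D'\le D$ and coin parameter $0<\eta<1$. For $z\in[-1,1]^J$, let $P_z$ be the mixture of the $P_\omega$ under independent signs with means $z_j$. Let $f_z$ be its objective. Then $f_z$ is the same mixture of the $f_\omega$.

**Lemma 1** (From calls to coins). *Suppose that calls to contexts from $P_\omega$ can be simulated exactly, without knowing $\omega$, with at most $p$ coin flips per call in conditional expectation. Suppose also that some $m^0$, with all $f_\omega(m^0)$ finite, satisfies*

$$f_\omega(m^0)-\min f_\omega\ge2\epsilon\quad\text{for all }\omega,\tag{8}$$

$$f_z(m^0)-\min f_z\le\frac\epsilon2+\frac{A\epsilon\|z\|_2^2}J\quad\text{for all }z.\tag{9}$$

*Then there is a finite family of finitely supported instances on which expected excess at most $\epsilon$ requires at least $C\lfloor D/D'\rfloor J/(2Ap\eta^2)$ expected calls in the worst case.*

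*Proof.* Take $\pi_c=1/C$ and $T=\lfloor D/D'\rfloor$ disjoint blocks of $D'$ tokens. A *cell* is a pair of a class and a block. Give each cell its own uniformly random signs and its own coins. A context of class $c$ picks a block uniformly and draws $G$ from the law of that cell.

Let $m^{(i)}$ be the restriction of $m$ to block $i$. The objective of class $c$ satisfies
$$f_c(m)\ge\log T+\frac1T\sum_if_{c,i}(Tm^{(i)}),$$
with equality if $m$ vanishes outside the blocks. So the total excess is at least the average excess of the $CT$ cells.

Run the learner against the simulator. Given all their internal randomness and the flips so far, the signs are independent. Let $\boldsymbol z\in[-1,1]^{CTJ}$ be their conditional means at the end. By (8) and (9), a cell with means $z$ has conditional expected excess at least $\frac32\epsilon-A\epsilon\|z\|_2^2/J$, whatever the output is. Expected excess at most $\epsilon$ therefore forces
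$$\mathbb E\|\boldsymbol z\|_2^2\ge CTJ/(2A).$$

A flip of coin $j$ changes only $z_j$. It shows $b$ with probability $(1+\eta bz_j)/2$ and moves $z_j$ to $(z_j+\eta b)/(1+\eta bz_j)$. This increment has mean zero and second moment
$$\frac{\eta^2(1-z_j^2)^2}{1-\eta^2z_j^2}\le\eta^2.$$
The means form a bounded martingale that starts at zero. With $Q$ expected calls, it follows that $\mathbb E\|\boldsymbol z\|_2^2\le\eta^2pQ$. Comparing the two bounds proves the lemma. □

**Lemma 2** (Barron & Cover, 1988). *If $m^0$ minimizes $f_0$, then $f_z(m^0)-\min f_z\le\mathrm{KL}(P_z\|P_0)$.*

*Proof.* For $m\in\Delta_{D'}$, let $X=\langle G,m\rangle/\langle G,m^0\rangle$. By (7), $\mathbb E_0X\le1$. Jensen's inequality gives $\mathbb E_z\log X\le\mathrm{KL}(P_z\|P_0)+\log\mathbb E_0X$. □

We will also use that a sign with mean $a$ has KL divergence at most $a^2$ from a fair sign.

### A.3 Proof of Theorem 1 and Corollary 1

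In the first two instances, the simulator flips a coin for a context only when it first needs the result, and then stores it.

**The instance of Section 5.1.** By convexity, $f_0$ has a minimizer $m^0$ that is constant on the ordinary tokens. It gives no weight to the fillers or to $o_-$. Indeed, moving weight from them evenly to the ordinary tokens changes $\langle G,m\rangle$ only in contexts of the second type. There it gains at least $5/(8J)$ per unit moved and loses at most $1/(4J)$.

So $m^0$ gives some $a$ to $o_+$ and $(1-a)/J$ to each ordinary token. Finiteness of $f_0(m^0)$ gives $0<a<1$. By (7), $a=a\,s_{o_+}(m^0)\ge\frac12$.

In a context of the second type, let $\beta_b$ be the share of $\langle G,m^0\rangle$ due to the ordinary token. Then $\beta_-=1$ and
$$\beta_+=\frac{(\frac34-\delta)(1-a)}{(\frac34-\delta)(1-a)+a/8}\le\frac67.$$
Put $\bar\beta=(\beta_++\beta_-)/2$. Summing $m^0_ds_d(m^0)=m^0_d$ over the ordinary tokens gives $1-a=\bar\beta/2$.

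Obtain $m$ from $m^0$ by multiplying the weight of ordinary token $j$ by $1-\zeta\omega_j$, where $\zeta=\eta/28$. Under $P_\omega$ and given $j$, we have $\mathbb E\beta_b=\bar\beta-\eta\omega_j(1-\beta_+)/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,

$$f_\omega(m^0)-f_\omega(m)=\frac1{2J}\sum_j\Big(\mathbb E\log(1-\zeta\omega_j\beta_b)+\zeta\omega_j\bar\beta\Big)\ge\frac12\Big(\frac{\zeta\eta}{14}-\zeta^2\Big)=\frac{\eta^2}{1568}=2\epsilon.$$

This is (8). Also $\mathrm{KL}(P_z\|P_0)\le\eta^2\|z\|_2^2/(2J)$, so Lemma 2 gives (9) with $A=1568$.

The simulator draws the type and $j$ without coins. In a context of the second type, the $J+1$ largest entries are the ordinary token and the fillers, so the top-$k$ list does not depend on $b$. A Prob call therefore needs $b$ only when it samples $o_b$, which has probability $\delta$. Lemma 1 with $p=\delta$ for Prob and $p=1$ for Full gives

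$$Q_{\rm Prob}\gtrsim CD^2/\epsilon,\qquad Q_{\rm Full}\gtrsim CD/\epsilon.\tag{10}$$

**The instance of Section 5.2.** Let $a=(1-\theta)/(2-4\theta)\in[\frac12,\frac34]$. Let $m^0$ give $a/(2J)$ to each paired token and $(1-a)/(2J)$ to each filler. Then $\langle G,m^0\rangle$ equals $a/(2J)$ in contexts of the first type and $(1-\theta)/(4J)$ in those of the second. Under $P_0$, a filler has score $1$, and a paired token has score $\frac1{2a}+\frac\theta{1-\theta}=1$. So $m^0$ minimizes $f_0$. Since $\mathrm{KL}(P_z\|P_0)\le\eta^2\|z\|_2^2/2$, (9) holds with $A=16$.

Obtain $m$ by adding $\pm\omega_j(1-\theta)/(8J)$ to the weight of $(j,\pm)$. This vector stays in the simplex. The change leaves $\langle G,m\rangle$ fixed in the first type and multiplies it by $1+\eta\langle b,\omega\rangle/4$ in the second. We have
$$|\eta\langle b,\omega\rangle|\le\theta,\qquad\mathbb E\langle b,\omega\rangle=J\eta,\qquad\mathbb E\langle b,\omega\rangle^2\le J+\theta^2\le2J.$$
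Hence $f_\omega(m^0)-f_\omega(m)\ge\frac12(J\eta^2/4-J\eta^2/8)=2\epsilon$, which is (8). Lemma 1 now gives $Q\gtrsim CDJ/(p\epsilon)$.

Contexts of the first type need no coins. For Bias+Prob on the second type, use rejection sampling. Let $\bar G$ equal $G$ on the fillers and $3\theta/(4J)$ on the paired tokens. Propose $d$ with probability proportional to $w_d\bar G_d$, look up at most one coin to find $G_d$, and accept with probability $G_d/\bar G_d\ge\frac13$. The support of $G$ does not depend on the coins, so neither does the failure symbol. Thus $p=3$, and

$$Q_{\rm Bias+Prob}\gtrsim C\min\{D^2/\epsilon,\ D/\epsilon^2\}.\tag{11}$$

For Prob, first suppose $J=\lfloor D/4\rfloor$. The top-$k$ list in the second type contains only fillers. Each pair has total probability $\theta/J$, so a call needs one coin with probability at most $\theta$. Taking $p=\theta$ gives

$$Q_{\rm Prob}\gtrsim C(D/\epsilon)^{3/2}.\tag{12}$$

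If $J<\lfloor D/4\rfloor$, then $D\epsilon>1/128$, and (12) follows from (10).

**The instance of Section 5.3.** Let $m^0=(\frac12,\frac12)$. For $m_\pm=(1\pm x)/2$ we have $f_\omega(m^0)-f_\omega(m)=\log(1+\eta\omega x)$. Taking $x=\omega$ gives (8). Also
$$f_z(m^0)-\min f_z\le4\epsilon|z|\le\epsilon/2+8\epsilon z^2,$$
so (9) holds with $A=8$.

To simulate Bias, propose one of the two tokens in proportion to $w$, flip the coin afresh, and accept if it shows the sign of that token. The acceptance probability is $G_\pm\ge\frac13$, so $p=3$ and

$$Q_{\rm Bias}\gtrsim CD/\epsilon^2.\tag{13}$$

Both Prob and Bias can simulate Text, so $Q_{\rm Text}\ge\max\{Q_{\rm Prob},Q_{\rm Bias}\}$. Together with (10)–(13), this proves Theorem 1. □

*Proof of Corollary 1.* Take the finite hard families for accuracy $4\epsilon$. Draw $S$ contexts per class and run the given learner on these lists. Normalize each output column $m_c$ and add $\epsilon/D$ to each coordinate. This operation raises any objective (2) by at most $\epsilon$. It also confines $\log\langle G,m_c\rangle$ to an interval of length $L=\log(1+D/\epsilon)$.

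Apply the same operation to $m^*$, and let $\hat P_c$ be the empirical law. The excess of the modified output under $P_c$ is then at most the excess of the original output under $\hat P_c$, plus $2\epsilon+2L\,\mathrm{TV}(P_c,\hat P_c)$. The supports are finite, so the last term has expectation at most $\epsilon$ for large $S$. We obtain a learner with expected excess at most $4\epsilon$ on the hard families and no extra calls. □

### A.4 Lemmas for Algorithm 1

Call $m\in\Delta_D$ *regular* if $m_d\ge1/B$ and $s_d(m)\le4\Lambda$ for all $d$.

**Lemma 3** (Repair). *Start the repair at $m\in\Delta_D$. Except with negligible probability, it returns a regular vector and raises $f$ by at most $\rho$. No score increases before the final normalization.*

*Proof.* Coordinates only increase before the normalization, so scores do not increase. Imposing the floor raises $f$ by at most $\rho$ and ensures $g_d\le D/\rho$.

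With $r=1$ we have $\mathbb EU_d=s_d$ and $\mathbb EU_d^2=s_d+2\mathbb Eg_d^2\le3Ds_d/\rho$. Each average thus has variance at most $s_d/16$. If $s_d\le2$ or $s_d>4$, Chebyshev's inequality puts it on the wrong side of $3$ with probability at most $\frac14$. By Hoeffding's inequality, the median is wrong with probability at most $e^{-\Lambda}$. So, except with negligible probability, the set $E$ updated in each round satisfies
$$\{d:s_d>4\}\subseteq E\subseteq\{d:s_d>2\}.$$

Let $m(E)=\sum_{d\in E}m_d$ and $\beta=\sum_{d\in E}m_dg_d\in[0,1]$. Then $\mathbb E\beta\ge2m(E)$. Hence $m(E)\le\frac12$, and the cap at $1$ has no effect. Doubling changes $f$ by
$$m(E)-\mathbb E\log(1+\beta)\le m(E)-\tfrac12\mathbb E\beta\le0.$$

A token whose score exceeds $4$ after the last round was doubled in every round. It then has $m_d\ge1$ and $s_d\le1/m_d\le1$, a contradiction. The final mass is at most $1+\rho+\frac12\lceil\log_2(D/\rho)\rceil\le\Lambda$. Normalizing therefore gives a regular vector, and it does not increase $f$. □

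For the rest of A.4, fix a regular $m$, so that $g_d\le B$. Let $r$ be as in Section 3.4, and note that $r\ge\Lambda^3$. Put $\kappa=2^{-10}$, $\xi=Z-Wg$ and $\xi'=Z'-Wg$.

**Lemma 4** (Noise of a probe). *For every $d$, $\mathbb E\xi_d^2\le4\Lambda\nu^2$. Moreover, the following event $\mathcal E$ fails with negligible probability: $|W-1|\le\kappa$, and for all $d$,*
$$|\xi_d|,\ |\xi'_d|\le\min\big\{\kappa(g_d+1),\ 3\Lambda\nu\sqrt B\big\}.$$

*Proof.* The Chernoff bound gives $\Pr(|W-1|>\kappa)\le2e^{-r\kappa^2/4}\le2e^{-\Lambda}$.

For Text, $\mathbb E\xi_d^2=\mathbb E\mu_d/r^2=s_d/r\le4\Lambda\nu^2$. The Poisson tail bound gives $|U_d-\mu_d|\le\sqrt{2\mu_d\Lambda}+\Lambda$ except with probability $2e^{-\Lambda}$. When $W\le2$, this implies $|\xi_d|\le2\sqrt{g_d\Lambda/r}+\Lambda/r$. That is at most $2(g_d+1)/\Lambda$, and also at most $3\Lambda\nu\sqrt B$.

For Prob, assume $\mu_d>0$, since otherwise $\xi_d=0$. The conditional variance of $r\xi_d$ is $\mu_d^2/(e^{\mu_d}-1)\le1$, so $\mathbb E\xi_d^2\le\nu^2$. If $U_d\ge1$, then $r\xi_d=\mu_d/(e^{\mu_d}-1)\in[0,1]$. If $U_d=0$, then $r\xi_d=-\mu_d$, and $\Pr(U_d=0,\ \mu_d>\Lambda)\le e^{-\Lambda}$. So $|\xi_d|\le\Lambda/r\le\Lambda\nu\le\kappa$ except with probability $e^{-\Lambda}$.

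A union bound over the tokens and the two copies finishes the proof. □

For $v\in V$, write $t=t_v=\langle g,v\rangle$, $y=\langle Z,v\rangle$ and $y'=\langle Z',v\rangle$. Define
$$\psi_v=[y](1-[y']),\qquad\varphi(t)=[t]-[t]^2,\qquad h(v)=\mathbb E\big([t_v]^2\big).$$

**Lemma 5** (Uniform accuracy). *Except with negligible probability,*
$$|\hat\Psi(v)-\mathbb E\varphi(t_v)|\le h(v)/4+\rho\quad\text{for all }v\in V.$$

*Proof.* Except with negligible probability, $\mathcal E$ holds for all $K$ probes. It therefore suffices to treat the empirical mean of $\psi_v\mathbf 1_{\mathcal E}$.

Every $v\in V$ has $\|v\|_1\le\frac12$ and $v\ge-m/4$. Since $\langle g,m\rangle=1$, we get $t\ge-\frac14$ and $\sum_dg_d|v_d|\le t+\frac12$. So on $\mathcal E$,

$$|\langle\xi,v\rangle|\le\kappa(t+1),\qquad|y-t|\le\kappa(1+2|t|),\tag{14}$$

and likewise for $\xi'$ and $y'$. In particular, $t>1$ implies $[y]=[y']=\frac12$ on $\mathcal E$.

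*Step 1: bias.* First consider contexts with $t\le\frac14$. On $\mathcal E$ no clipping occurs, so $\psi_v=y-yy'$. Conditional independence gives
$$\mathbb E(y-yy'\mid G)=t-(1+1/r)t^2=\varphi(t)-t^2/r.$$
We also have $\mathbb E(y^2\mid G,\tau)\le(1+WB)^2$ and $\mathbb EW^4\le24$, so $\mathbb E(y-yy')^2\lesssim B^4$. By Cauchy–Schwarz, $\mathbb E(|y-yy'|\mathbf 1_{\mathcal E^c})$ is negligible.

Next consider contexts with $t>\frac14$. On $\mathcal E$, (14) puts both $[y]$ and $[y']$ within $3\kappa$ of $[t]$. So $|\psi_v-\varphi(t)|\le6\kappa\le[t]^2/8$. Since $|\varphi|\le1$, the contribution of $\mathcal E^c$ is negligible. The two cases together give

$$|\mathbb E(\psi_v\mathbf 1_{\mathcal E})-\mathbb E\varphi(t_v)|\le h(v)/8+\rho/2.\tag{15}$$

*Step 2: separating signal and noise.* Define
$$a_v=\mathbf 1_{\mathcal E}\min\{Wt_v,2\},\qquad n_v=\mathbf 1_{\mathcal E}\langle\xi,v\rangle,$$
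and let $\chi$ denote clipping to $[-1,1]$. Then

$$Y_v:=\mathbf 1_{\mathcal E}[y]=[a_v+\chi(n_v)].\tag{16}$$

Off $\mathcal E$, both sides vanish. On $\mathcal E$, if $Wt\le2$, then $t\le3$ and $|n_v|\le1$ by (14), so $a_v+\chi(n_v)=y$. If $Wt>2$, then $t>1$ and both sides equal $\frac12$.

*Step 3: Rademacher complexity.* Fix $\delta\in[\rho,1]$ and let $v$ range over $V_\delta=\{v\in V:h(v)\le\delta\}$. From (6),

$$D\Lambda/K\le\delta/\Lambda,\qquad\nu/\sqrt K\le\rho/\Lambda^3,\qquad B\le K/\Lambda.\tag{17}$$

The signal satisfies $|a_v|\le4|[t_v]|\le2$, so $\mathbb Ea_v^2\le16\delta$. It is $2B$-Lipschitz in $v$ for the $\ell_1$ norm. The set $V_\delta$ contains an $\ell_1$-net of radius $1/(BK)$ with at most $(3BK)^D\le e^{D\Lambda}$ points. By (F2),
$$\mathfrak R(\{a_v\})\lesssim\sqrt{\delta D\Lambda/K}+D\Lambda/K\lesssim\delta/\sqrt\Lambda.$$

The noise is linear in $v$, and $\|v\|_1\le1$. Its complexity is thus at most that of the $D$ functions $\mathbf 1_{\mathcal E}\xi_d$. By Lemma 4, (F2) and (17),
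$$\mathfrak R(\{n_v\})\lesssim\Lambda\nu/\sqrt K+\Lambda^2\nu\sqrt B/K\lesssim\rho/\Lambda.$$

Now (16) and (F1) give $\mathfrak R(\{Y_v\})\lesssim\delta/\sqrt\Lambda$. The same holds for $Y'_v=\mathbf 1_{\mathcal E}[y']$. We have
$$\psi_v\mathbf 1_{\mathcal E}=Y_v-\tfrac14(Y_v+Y_v')^2+\tfrac14(Y_v-Y_v')^2,$$
and squaring is $2$-Lipschitz on $[-1,1]$. So (F1) also gives $\mathfrak R(\{\psi_v\mathbf 1_{\mathcal E}\})\lesssim\delta/\sqrt\Lambda$.

*Step 4: concentration.* We have $|\psi_v|\le1$ and $|\psi_v\mathbf 1_{\mathcal E}|\le\frac32(|a_v|+|n_v|)$. By Lemma 4, $\mathbb En_v^2\le\|v\|_1^2\max_d\mathbb E\xi_d^2\le\Lambda\nu^2$. So $\psi_v\mathbf 1_{\mathcal E}$ has second moment $\lesssim\delta+\Lambda\nu^2$.

By (F3) and (17), with probability at least $1-2e^{-\Lambda}$ all empirical means over $V_\delta$ deviate by $\lesssim\delta/\sqrt\Lambda$. For large $c_0$ this is at most $\delta/16$.

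Take a union bound over the at most $\Lambda$ values $\delta=2^j\rho\le1$. Since $h\le\frac14$, each $v$ lies in such a $V_\delta$ with $\delta\le\max\{\rho,2h(v)\}$. Its deviation is thus at most $h(v)/8+\rho/16$. Adding (15) proves the lemma. □

**Lemma 6** (Progress). *On the event of Lemma 5,*
$$f(m)-f(m+\hat v)\ge\big(f(m)-\min f\big)/\Lambda-2\rho.$$

*Proof.* For $x\ge-\frac14$ we have $\log(1+x)\ge x-\frac34x^2$. Hence $\log(1+t)\ge\log(1+[t])\ge\varphi(t)+[t]^2/4$ for $t\ge-\frac14$.

Let $v^\circ=(m^*-m)/\Lambda\in V$ and $t^\circ=t_{v^\circ}$. Both $m$ and $m+\hat v$ lie in the simplex. Applying Lemma 5 at $\hat v$ and at $v^\circ$ gives

$$f(m)-f(m+\hat v)=\mathbb E\log(1+t_{\hat v})\ge\hat\Psi(\hat v)-\rho\ge\hat\Psi(v^\circ)-\rho\ge\mathbb E\big([t^\circ]-\tfrac54[t^\circ]^2\big)-2\rho.$$

Put $X=\langle g,m^*\rangle=1+\Lambda t^\circ\le B$, so that $\mathbb E\log X=f(m)-\min f$. It remains to show that $[t^\circ]-\frac54[t^\circ]^2\ge\Lambda^{-1}\log X$.

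If $t^\circ>\frac14$, the left side is at least $\frac{11}{64}$, while $\Lambda^{-1}\log B\le\frac16$. If $t^\circ\le\frac14$, use $\log(1+x)\le x-x^2/(2+2\max\{x,0\})$ with $x=\Lambda t^\circ$. This gives
$$\frac{\log X}\Lambda\le t^\circ-\frac{\Lambda(t^\circ)^2}{2+\Lambda/2}\le t^\circ-\frac54(t^\circ)^2.\qquad\square$$

### A.5 Proof of Theorem 2

By Section 3.1, it suffices to achieve expected excess $\epsilon$ for one column and to repeat this $C$ times.

**Text and Prob.** Each epoch uses fresh contexts. So, except with negligible probability, Lemmas 3 and 6 apply in every epoch. The excess $e_i$ after epoch $i$ then satisfies
$$e_{i+1}\le(1-1/\Lambda)e_i+3\rho,\qquad e_0\le\log D.$$
The final excess is at most $e^{-\Lambda}\log D+3\Lambda\rho\le\epsilon/2$.

Initially $\|s(m)\|_1=D$. A step from a regular vector keeps at least $\frac34$ of every coordinate, so it leaves all scores below $6\Lambda$. Until a failure occurs, every probe therefore has $\|s(m)\|_1\le6\Lambda D$. By (4), a repair costs $\lesssim\Lambda^3D^2/\rho$ expected calls and a step costs $\lesssim Kr\Lambda D$. Over all epochs this is $\lesssim\Lambda^7rD^2/\epsilon$. Substituting $r$ gives, up to constants,
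$$\Lambda^{13}\Big(\frac{D^2}\epsilon+\frac D{\epsilon^2}\Big)\quad\text{for Text},\qquad\Lambda^{10}\Big(\frac{D^2}\epsilon+\frac{D^{3/2}}{\epsilon^{3/2}}\Big)\quad\text{for Prob}.$$

Even after a failure, the mass before a normalization is at most $D$. So all probed vectors and the output have coordinates at least $\rho/(2D^2)$. Each later probe thus has polynomial expected cost, and the final excess is at most $\Lambda$. Failures add only negligible amounts to the expected cost and the expected excess.

**Bias.** Let $\gamma=\epsilon/6$ and $T=\lceil D\log D/\gamma^2\rceil$. In round $i$, define probability vectors $q_i$ and $m_i$ by
$$q_{i,d}\propto\exp\Big(\frac\gamma D\sum_{l<i}\hat g_{l,d}\Big),\qquad m_{i,d}=(1-\gamma)q_{i,d}+\frac\gamma D.$$
Call a fresh context with $w=m_i$, receive $d_i$, and put $\hat g_{i,d}=\mathbf 1\{d_i=d\}/m_{i,d}$. Given the past, $\hat g_i$ has mean $s(m_i)$. Output the average $\bar m$ of $m_1,\dots,m_T$.

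Let $H=\max_d\sum_i\hat g_{i,d}$. We have $\gamma\hat g_{i,d}/D\le1$ and $q_i\le m_i/(1-\gamma)$. Applying $e^x\le1+x+x^2$, valid for $x\le1$, to the growth of the sum of the exponential weights gives
$$H-\frac{D\log D}\gamma\le\sum_i\langle q_i,\hat g_i\rangle+\frac\gamma D\sum_{i,d}q_{i,d}\hat g_{i,d}^2\le\frac{T+\gamma H}{1-\gamma}.$$
Hence $H/T\le(1+\gamma)/(1-2\gamma)\le1+\epsilon$. Each $s_d$ is convex, so $\mathbb Es_d(\bar m)\le1+\epsilon$. Finally, $\log x\le x-1$ gives
$$\mathbb Ef(\bar m)-\min f\le\mathbb E\langle m^*,s(\bar m)\rangle-1\le\epsilon.$$

**Full.** The universal portfolio with a uniform prior chooses $m_i\in\Delta_D$ from $G_1,\dots,G_{i-1}$. For every sequence and every $u\in\Delta_D$, it satisfies
$$\sum_{i\le T}\log\frac{\langle G_i,u\rangle}{\langle G_i,m_i\rangle}\le(D-1)\log(T+1)$$
(Cover & Ordentlich, 1996). Take fresh contexts and $u=m^*$. By convexity, the average of the $m_i$ has expected excess at most $D\log(T+1)/T$. So $T\lesssim(D/\epsilon)\log(D/\epsilon)$ calls suffice.

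**Bias+Prob.** A call with $w$ supported on token $d$ reveals $G_d$, with the failure symbol meaning $G_d=0$. So $D$ calls simulate one Full call. Use this simulation or the Bias algorithm, whichever is cheaper. □
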